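# Optimal Sample Complexity of Certifying Smooth Discrete-Time Barrier Functions at Small Time Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time control barrier function can be certified by testing its decay condition on a net and extrapolating with a Lipschitz constant. With time step $\tau$ and margin $m\tau$, level-dependent nets need order $(\tau m)^{-(n-1)}$ samples to certify invariance in dimension $n\ge2$. We determine how far this can be reduced. We assume a $C^2$ barrier with a compact zero sublevel set and regular boundary, exact samples, a known Euclidean Lipschitz bound $1+\mu\tau$, a decay rate proportional to $\tau$, and small $\tau$ and $m$. Acceptance is required only for systems of bounded speed. The optimal number of samples is then $\Theta(m^{-(n-1)})$, independently of the time step. If all samples are placed in advance, it is $\Theta((m\max\{m,\sqrt\tau\})^{-(n-1)})$, which is the square of the adaptive rate when $\tau\le m^2$. Two batches attain the adaptive rate up to a logarithm. We also obtain the sharp dependence on the certified decay rate.

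## I. Introduction

Control barrier functions (CBFs) establish safety by exhibiting an invariant sublevel set [2], [3]. When the closed loop is available only through a simulator, the decay condition has to be inferred from finitely many transitions. The usual method tests it with a margin $\delta$ on a net whose radius is proportional to $\delta$, at a cost of order $\delta^{-n}$. See [4] and the survey [5].

Mulagaleti and Del Prete [1] showed that relaxing the decay rate lets the net become coarser away from the boundary. For invariance of a smooth set, their rule costs order $\delta^{-(n-1)}$. Related lower bounds are known for certified optimization of a scalar Lipschitz function [6], [7]. They deteriorate when the known Lipschitz bound is nearly attained, as it is for a map close to the identity. The minimax bounds of [8] use one-sided Lipschitz constants, but concern reachable sets estimated from independent endpoints. Fewer samples can suffice for order-preserving systems [9], a structure that we do not assume.

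The example in [1] is a discretized differential equation. For such systems $\delta$ is proportional to the time step $\tau$, so a more accurate discretization makes certification more expensive. Our main contribution is to determine how much of this cost is necessary, for smooth barriers and systems of bounded speed with Lipschitz bound $1+\mu\tau$. Write $\delta=m\tau$. For small $m$ and $\tau\le m^2$, the orders are as follows.

| Method | Invariance | Original decay rate |
|---|---|---|
| Nets of [1], with the best segments | $(\tau m)^{-(n-1)}$ | $(\tau m)^{-n}$ |
| Best method with samples placed in advance | $m^{-2(n-1)}$ | $m^{-(2n-1)}$ |
| Best adaptive method | $m^{-(n-1)}$ | $m^{-n}$ |

As in [1], the soundness of our certificates rests only on the Lipschitz bound, which we require on a neighborhood of the set. The saving comes from reading the successor state as well as its barrier value. For nonspherical ellipsoids, we show that the count of [1] is optimal among methods that read only barrier values.

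The upper bounds reduce certification to sampling a monotone operator. Here we borrow Minty's parameterization [10], Fitzpatrick's gap function [11], the transportation formula for enlargements [12], and the use of cutting planes to produce certificates [13]. The resulting rate is familiar from the approximation of convex bodies and functions [14], [15], and our two-batch scheme follows Clarkson's idea of sampling and then treating the survivors [16]. Our operators need not be gradients, and a volume estimate (Proposition 5) handles this difficulty.

## II. Problem Statement

Let $n\ge2$ and $k:=n-1$. Norms are Euclidean, and $\mathcal B$ is the closed unit ball of the relevant dimension. Fix $h\in C^2(\mathbb R^n)$ such that $S:=\{h\le0\}$ is compact and nonempty, and $\nabla h\ne0$ on $\{h=0\}$. Fix a compact set $D$ with $S$ in its interior, and constants $\mu,a,M>0$. We consider closed loops $x^+=f(x)$ with parameters

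$$L_f=1+\mu\tau,\qquad \alpha=a\tau,\qquad \delta=m\tau,\qquad \bar\alpha\in[\alpha,1].$$

Such a bound $L_f$ holds for Runge–Kutta steps of a Lipschitz field. It also holds for the time-$\tau$ flow of a one-sided Lipschitz field, however stiff.

Let $\mathcal F$ be the set of all $L_f$-Lipschitz maps $D\to\mathbb R^n$, and put $r(x):=h(f(x))-h(x)$. Following [1], the condition tested at samples is

$$r(x)\le-\alpha h(x)-\delta, \tag{1}$$

and the property to be certified is

$$r(x)\le-\bar\alpha h(x)\qquad\forall x\in S. \tag{2}$$

For $\bar\alpha=1$, (2) is invariance of $S$.

**Definition 1.** A map $f\in\mathcal F$ is *compliant* if (1) holds on $S$ and $\|f(x)-x\|\le M\tau$ on $D$. It is *violating* if (2) fails. A *certifier* knows $h$, $D$ and the scalar parameters. It evaluates $f$ at batches of points of $D$, chosen from earlier answers and internal randomness. It must accept each compliant map, and reject each violating map, with probability at least $2/3$.

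Violating maps must be rejected whatever their speed, so the bound $M$ is not prior knowledge about $f$.

**Problem 1.** Determine the least worst-case number $N_B$ of evaluations made by a certifier with at most $B$ batches, for $B\in\{1,2,\infty\}$.

Constants, including those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $n,h,D,\mu,a,M$. Fix a closed ball $\hat D\supseteq D+\mathcal B$. Let $L_h,H\ge1$ bound $\|\nabla h\|$ and $\|\nabla^2h\|$ on $\hat D$. Choose $\gamma,g_0\in(0,1]$ such that $\|\nabla h\|\ge g_0$ on $\hat D\cap\{|h|\le3\gamma\}$.

For comparison, [1, Prop. 2] covers the segment $\{\gamma_{i-1}\le h\le\gamma_i\}$ at a radius of order $\delta+(\bar\alpha-\alpha)|\gamma_i|$. The shell $\{-\gamma\delta/(\delta+\bar\alpha-\alpha)\le h\le0\}$ must therefore be covered at radius $O(\delta)$. By volume, this takes at least order

$$N_{\rm net}:=\frac{\delta^{-k}}{\delta+\bar\alpha-\alpha}$$

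samples. Doubling the depth from each segment to the next gives a geometric series of this order. Our result is stated in terms of

$$\beta:=\min\Big\{1,\frac{\bar\alpha-\alpha}{\tau}\Big\},\qquad N^*:=\frac{m^{-k}}{m+\beta}.$$

**Theorem 1.** Under the assumptions above, there is $c_0>0$ such that, for all $\tau,m\in(0,c_0]$ and $\bar\alpha\in[\alpha,1]$,

$$N_\infty\asymp N^*,\qquad N_1\asymp\frac{N^*}{\max\{m,\sqrt\tau\}^{k}},\qquad N^*\lesssim N_2\lesssim N^*\log\frac1m .$$

The upper bounds are attained by deterministic certifiers that never err. The lower bounds hold even if $\|f(x)-x\|\le M\tau$ is known in advance.

Thus $N_{\rm net}/N_\infty$ ranges from order $\tau^{-(n-1)}$ at $\bar\alpha=1$ to order $\tau^{-n}$ at $\bar\alpha=\alpha$. The benefit of relaxing the decay rate saturates once $\bar\alpha-\alpha$ reaches $\tau$. From now on, $\tau$ and $m$ are sufficiently small.

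## III. Verification Problem

### A. Verification framework

Define the velocity $F(x):=(f(x)-x)/\tau$. Squaring the Lipschitz inequality gives

$$\langle x-z,F(x)-F(z)\rangle+\tfrac\tau2\|F(x)-F(z)\|^2\le2\mu\|x-z\|^2. \tag{3}$$

So a state that moves outward forces the states directly behind it to move outward almost as fast. This effect extends over a distance of order $m$, rather than $m\tau$. We first use (3) to bound the speed.

**Proposition 1.** There are a constant $M_1$ and a set $\mathcal D_0\subset D$ of $O(1)$ points such that, for $f\in\mathcal F$, the bound $\|F\|\le M$ on $\mathcal D_0$ implies $\|F\|\le M_1$ on $S$.

*Proof.* Choose $r_0>0$ with $S+r_0\mathcal B\subseteq D$, and let $\mathcal D_0$ be an $r_0/2$-net of $D$. For $x\in S$ with $F(x)\ne0$, take $z\in\mathcal D_0$ within $r_0/2$ of $x-r_0F(x)/\|F(x)\|$. By (3),

$$\tfrac{r_0}2\|F(x)\|\le\langle x-z,F(x)\rangle\le\tfrac32r_0M+\tfrac92\mu r_0^2 .\qquad\blacksquare$$

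All other samples will lie on hypersurfaces. A *patch* is a $C^2$ map $\phi:\mathcal B\subset\mathbb R^k\to S$ whose first and second derivatives are bounded by a fixed constant. Each patch carries a weight $\sigma$, which represents the margin available near it.

**Proposition 2.** There is a constant $C_0$ with the following property. For every sufficiently small $\eta>0$, there is a family of weighted patches $(\phi,\sigma)$, with $m\le\sigma\le2$ and

$$\sum\sigma^{-k}\le C(\eta)N^*. \tag{4}$$

For every $x\in S$ and $g=\nabla h(y)$ with $\|y-x\|\le M_1\tau$, there are a member $(\phi,\sigma)$, a point $\bar x\in\phi(\frac14\mathcal B)$ and a scalar $t$ such that

$$\begin{gathered}\sigma\le m+\beta|h(x)|,\qquad \eta\sigma/C_0\le t\le1/(2H),\\ \|x-\bar x\|\le C_0\eta\sigma,\qquad \|x-\bar x-tg\|\le C_0\eta\sigma t.\end{gathered} \tag{5}$$

*Proof.* We first treat $|h(x)|\le\gamma$, using graded levels as in [1]. Put

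$$s_0=0,\qquad \sigma_i=m+\beta s_i,\qquad s_{i+1}=s_i+\eta\sigma_i,$$

so that $\sigma_i=m(1+\eta\beta)^i$. If $s_i\le\gamma$, then $s_{i+2}\le2\gamma$. By the implicit function theorem and compactness, $\{h=-s_{i+2}\}$ is covered by $O(1)$ sets $\phi(\frac14\mathcal B)$, where each $\phi$ is a patch in that level set. Give these patches weight $\sigma_i$. Their contribution to (4) is at most a constant times

$$m^{-k}\min\Big\{1+\frac{\gamma}{\eta m},\,1+\frac1{\eta\beta}\Big\}\le C(\eta)N^*.$$

Suppose $s_i\le|h(x)|<s_{i+1}$. Then $s_{i+2}-|h(x)|\in[\eta\sigma_i,3\eta\sigma_i]$. For $t$ below a small constant, the derivative of $t\mapsto h(x-tg)$ lies in $[-L_h^2,-g_0^2/2]$. Hence $\bar x=x-tg$ reaches the level $-s_{i+2}$ at some $t\in[\eta\sigma_i/L_h^2,\,6\eta\sigma_i/g_0^2]$, and (5) holds.

For $h(x)<-\gamma$, put $\sigma=m+\beta\gamma$ and take the coordinate hyperplanes with spacing $\eta\sigma$. Cover the intersection of each with $\{h\le-\gamma/2\}$ by $O(1)$ sets $\phi(\frac14\mathcal B)$. Here $\phi$ parameterizes a flat disc of radius $\gamma/(2L_h)$ centered in that intersection, and has weight $\sigma$. These patches contribute $O(\sigma^{-k-1}/\eta)$ to (4), which is again at most $C(\eta)N^*$.

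Choose $g'$ with $\|g'-g\|\le4H\eta\sigma$ and $\|g'\|_\infty\ge4H\eta\sigma$. For some $t$ with $t\|g'\|_\infty\in[\eta\sigma,2\eta\sigma]$, the point $\bar x=x-tg'$ lies on one of the hyperplanes. It satisfies (5), and $h(\bar x)\le-\gamma/2$ for small $\eta$. $\blacksquare$

The next result shows how a violation constrains every sample that passes the test.

**Proposition 3.** One can fix $\eta$ and constants $c_1,C_1>0$ so that the following holds. Let $f\in\mathcal F$ satisfy $\|F\|\le M_1$ on $S$, and let (2) fail at $x$. Then there are a member $(\phi,\sigma)$, a point $\bar x\in\phi(\frac14\mathcal B)$ and $\lambda\in(0,1]$ such that every $z\in S$ satisfying (1) obeys

$$\lambda\Big(-\langle\bar x-z,\Delta\rangle-\tfrac\tau4\|\Delta\|^2\Big)+C_1\|\bar x-z\|^2>c_1\sigma^2, \tag{6}$$

where $\Delta:=F(x)-F(z)$.

*Proof.* Apply Proposition 2 with $g=\nabla h(f(x))$. In this proof, $C$ denotes constants independent of $\eta$.

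For $\|u\|\le M_1$, the function $\Psi(x,u):=(h(x+\tau u)-h(x))/\tau$ is $HM_1$-Lipschitz in $x\in S$. The hypotheses give

$$\Psi(x,F(x))>(a+\beta)|h(x)|,\qquad \Psi(z,F(z))\le a|h(z)|-m.$$

Subtracting these, and expanding $h$ at $f(x)$, we get

$$\sigma-C\|x-z\|<\Psi(x,F(x))-\Psi(x,F(z))\le\langle g,\Delta\rangle+\tfrac{H\tau}2\|\Delta\|^2 .$$

Insert $x-z=(\bar x-z)+tg+(x-\bar x-tg)$ into (3). Using the last display, (5) and $\|\Delta\|\le2M_1$ yields

$$\langle\bar x-z,\Delta\rangle+\tfrac\tau4\|\Delta\|^2+t\sigma<2\mu\|x-z\|^2+Ct\|x-z\|+C\eta\sigma t .$$

We have $1\le C_0t/(\eta\sigma)$ and $\|x-z\|\le\|\bar x-z\|+C_0\eta\sigma$. So the right side is at most

$$\frac{Ct}{\eta\sigma}\|\bar x-z\|^2+C\eta\sigma t .$$

Fix $\eta$ with $C\eta\le1/2$, and multiply by $\lambda:=\eta\sigma/(C_0t)$. This gives (6) with $c_1=\eta/(2C_0)$. $\blacksquare$

### B. Sampling a monotone operator

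We need samples on each patch for which (6) cannot hold, whatever $\bar x$ and $F(x)$ may be. We first study this in a normalized form.

Let $A:\mathcal B\to2\mathcal B$ be *monotone* in $\mathbb R^k$, meaning that $\langle\xi-\zeta,A(\xi)-A(\zeta)\rangle\ge0$. Put $Z:=\mathcal B\times2\mathcal B$. For $p=(\xi,w)$ and $p'=(\xi',w')$, define

$$Q(p):=\langle\xi,w\rangle,\qquad b(p,p'):=\langle\xi,w'\rangle+\langle\xi',w\rangle .$$

Then $b(p,p')=p^\top Jp'$ for a symmetric orthogonal matrix $J$, and $Q(p-p')=Q(p)+Q(p')-b(p,p')$. We also have

$$Q(\lambda p+(1-\lambda)p'-q)=\lambda Q(p-q)+(1-\lambda)Q(p'-q)-\lambda(1-\lambda)Q(p-p'). \tag{7}$$

For a finite set $T$ of samples $(\zeta,A(\zeta))$, put $G_T(p):=\min_{q\in T}Q(p-q)$. We say that $T$ has *gap* $\epsilon$ if $G_T\le\epsilon$ on $\frac12Z$. Note that $G_T(\xi,w)\le0$ for all $w$ whenever $\xi$ has been sampled.

**Proposition 4.** For $\epsilon\in(0,1]$, gap $\epsilon$ can be obtained with $O(\epsilon^{-k/2})$ adaptive evaluations of $A$.

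*Proof.* One sample gives $G_T\le8$ on $Z$. By summing a geometric series, it suffices to halve a bound $G_T\le\varepsilon\le8$ on $Z$ with $O(\varepsilon^{-k/2})$ further evaluations.

Suppose that $p\in Z$ has $G_T(p)\ge0$, and that $q$ is any point of the graph of $A$. Then $G_T(q)\ge0$. Applying (7) at the midpoint of $p$ and $q$ gives

$$Q(p-q)\ge-4\varepsilon. \tag{8}$$

Cover $Z$ by $O(\varepsilon^{-k/2})$ convex cells $Z_s:=\{(\xi,w)\in Z:\|\xi+w-s\|<\sqrt\varepsilon\}$. On one cell, define

$$c_q(p):=Q(p-q)-\tfrac14\|\xi+w-s\|^2 .$$

The quadratic part of $c_q$ is $-\frac14\|\xi-w\|^2$, so $c_q$ is concave. Let $\Omega_0$ be the convex set of points of $Z_s$ at which $c_q>0$ for all $q\in T$.

While $\Omega_i$ is nonempty, it has positive volume. Evaluate $A$ at the first component of its centroid, call the new sample $q$, and set $\Omega_{i+1}:=\Omega_i\cap\{c_q>0\}$. Stop after at most $13k$ steps.

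Grünbaum's theorem [17] states that a half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $\Omega_{i+1}$ is convex and omits the centroid of $\Omega_i$, each step reduces the volume at least by this factor.

Suppose that some $p^*\in Z_s$ has $Q(p^*-q)>\varepsilon/2$ for all old and new samples $q$. Then $c_q(p^*)>\varepsilon/4$ for all of them, so $p^*$ lies in every $\Omega_i$. By (8), each new $c_q$ is at least $-17\varepsilon/4$ on $\Omega_0$. Concavity gives

$$\tfrac{17}{18}p^*+\tfrac1{18}\Omega_0\subseteq\Omega_{13k}.$$

Hence $18^{-2k}\le(1-1/e)^{13k}$, which is false. $\blacksquare$

To use only two batches, we show that a single point with a large gap forces $\{G_T>0\}$ to contain a large simplex.

**Proposition 5.** Let $\epsilon\in(0,1]$. If $G_T(p)>\epsilon$ for some $p\in\frac12Z$, then $Z\cap\{G_T>0\}$ contains a simplex of volume at least $c\,\epsilon^k$, where $c>0$ depends only on $k$.

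*Proof.* Put $d=2k$, and translate $p$ to the origin. Then $Z\supseteq\frac12\mathcal B$. All $q,q'\in T$ satisfy $\|q\|\le4$, $Q(q)>\epsilon$ and, by monotonicity, $b(q,q')\le Q(q)+Q(q')$. Define

$$E:=\Big\{\frac{\sqrt\epsilon\,q}{2Q(q)}:q\in T\Big\}\cup\frac{\sqrt\epsilon}2\mathcal B .$$

These inequalities give $b(e,e')\le1$ and $|b(e,e)|\le1$ for all $e,e'\in E$.

Call a matrix $V=[v_1,\dots,v_d]$ *admissible* if $b(v_i,e)\le1$ and $|b(v_i,v_j)|\le1$ for all $i,j$ and $e\in E$. Admissibility forces $\|v_i\|\le2/\sqrt\epsilon$, and small multiples of the identity are admissible. We may therefore choose an admissible $V$ that maximizes $|\det V|$, and the maximum is positive.

Call a vector $v$ *insertable* if $b(v,e)\le1$ on $E$, $|b(v,v)|\le1$, and $|b(v,v_i)|\le1$ for all $i$. Such a vector can replace any column of $V$. By maximality and Cramer's rule,

$$\|V^{-1}v\|_\infty\le1\quad\text{for every insertable }v. \tag{9}$$

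For $e\in E$, let $\omega_e:=1+\sum_i(1-b(v_i,e))$. Each summand is nonnegative, so $\omega_e\ge1$ and $|b(v_i,e)|\le\omega_e$. Hence $e/\omega_e$ is insertable.

Suppose that $V^\top JV$ has an eigenvalue $\vartheta$ with $|\vartheta|\le(d+2)^{-2}$. Take an eigenvector $y$ with $\|y\|_\infty=1$ and one coordinate equal to $1$, and put $u=Vy$. For every $v$ we have $b(u,v)=\vartheta\langle y,V^{-1}v\rangle$. Together with (9), this gives

$$|b(u,e)|\le d\,\omega_e|\vartheta|,\qquad |b(u,v_i)|\le|\vartheta|,\qquad |b(u,u)|\le d|\vartheta| .$$

Now let $v:=u+\frac1{d+1}\sum_iv_i$. Then

$$b(v,e)\le1-\frac{\omega_e}{d+1}+d\,\omega_e|\vartheta|\le1,$$

$$|b(v,v_i)|,\ |b(v,v)|\le\frac d{d+1}+(d+2)|\vartheta|\le1 .$$

So $v$ is insertable. But $V^{-1}v$ has a coordinate equal to $1+1/(d+1)$, contradicting (9). No such eigenvalue exists, and thus $|\det V|\ge(d+2)^{-d}$.

The simplex $\frac{\sqrt\epsilon}4\operatorname{conv}\{0,v_1,\dots,v_d\}$ lies in $\frac12\mathcal B$ and has volume at least $c\,\epsilon^k$. By admissibility, each of its points $p'$ satisfies $Q(p')\ge-\epsilon/32$, and $b(p',q)\le Q(q)/2$ for $q\in T$. Therefore $Q(p'-q)\ge Q(q)/2-\epsilon/32>0$. $\blacksquare$

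**Proposition 6.** For $\epsilon\in(0,1]$, gap $\epsilon$ can be obtained in two batches with $O(\epsilon^{-k/2}\log(2/\epsilon))$ evaluations.

*Proof.* We use the following fact. If a bounded measurable set $W$ in fixed dimension has volume at most $\varrho v$, with $\varrho\ge2$, then some $O(\varrho\log\varrho)$ points of $W$ meet every convex subset of $W$ of volume at least $v$. This is the $\epsilon$-net theorem [18] for ellipsoids, combined with John's theorem [19].

In the first batch, sample points that meet every convex subset of $\mathcal B$ of volume at least $\epsilon^{k/2}$. Call the samples $T_1$, and put $W:=Z\cap\{G_{T_1}>0\}$. For fixed $w$, the slice $\{\xi:(\xi,w)\in W\}$ is convex and contains no sampled point. Hence $\operatorname{vol}W=O(\epsilon^{k/2})$.

Next choose points $(\xi_j,w_j)\in W$ that meet every convex subset of $W$ of volume at least $c\,\epsilon^k$. Sample the $\xi_j$ in the second batch. Both batches have the stated size.

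Let $T$ consist of all samples. If $T$ did not have gap $\epsilon$, Proposition 5 would give a simplex in $Z\cap\{G_T>0\}\subseteq W$ of volume at least $c\,\epsilon^k$. It would contain some $(\xi_j,w_j)$. This is impossible, because $\xi_j$ was sampled. $\blacksquare$

Finally, one set of samples serves all values of $\lambda$ in (6).

**Proposition 7.** Let $A:\mathcal B\to\frac18\mathcal B$ be continuous and monotone. Suppose that the points $\xi_j$ give gap $\epsilon$ for $A+\mathrm{id}$. For all $\|\xi\|\le\frac14$, $\|w\|\le\frac18$ and $\lambda\in(0,1]$, some $j$ satisfies

$$\lambda\langle\xi-\xi_j,w-A(\xi_j)\rangle+\tfrac12\|\xi-\xi_j\|^2\le\epsilon .$$

*Proof.* Brouwer's theorem gives $\xi^*\in\frac12\mathcal B$ with $\xi^*=\xi+\lambda(w-A(\xi^*))$. Put $p=(\xi,w)$, $p^*=(\xi^*,A(\xi^*))$ and $q_j=(\xi_j,A(\xi_j))$. Let $p'=(\xi',w'):=\lambda p+(1-\lambda)p^*$.

We have $\lambda Q(p-p^*)=-\|\xi-\xi^*\|^2$ and $Q(p^*-q_j)\ge0$. So (7) yields

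$$Q(p'-q_j)\ge\lambda Q(p-q_j)+\|\xi-\xi'\|^2 .$$

The gap at $(\xi',w'+\xi')\in\frac12Z$ supplies an index $j$ with $Q(p'-q_j)+\|\xi'-\xi_j\|^2\le\epsilon$. Combining the two inequalities proves the claim. $\blacksquare$

### C. Certification algorithm

Suppose that $\|F\|\le M_1$ on $S$. For a patch $\phi$ and constants $K,K'$, define

$$w(\xi,u):=\frac{K\xi-\phi'(\xi)^\top u}{K'},\qquad A_\phi(\xi):=w\big(\xi,F(\phi(\xi))\big).$$

One evaluation of $f$ gives one evaluation of $A_\phi$. For $\|u\|\le M_1$, Taylor expansion of $\phi$ at $\xi$ and at $\zeta$ gives

$$K'\langle\xi-\zeta,w(\xi,u)-A_\phi(\zeta)\rangle\ge(K-C)\|\xi-\zeta\|^2-\big\langle\phi(\xi)-\phi(\zeta),u-F(\phi(\zeta))\big\rangle, \tag{10}$$

with $C$ independent of $K$ and $K'$.

Let $C_\phi$ bound the Lipschitz constants of all patches, and fix $K\ge C+2\mu C_\phi^2$. By (3) and (10), $A_\phi$ is monotone. Then fix $K'\ge\max\{2C_1C_\phi^2,4c_1\}$ so large that $\|w(\xi,u)\|\le\frac18$ for all $\xi\in\mathcal B$ and $\|u\|\le M_1$.

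**Algorithm 1.**

1. Sample $\mathcal D_0$ as part of the first batch. Stop and reject if $\|F\|>M$ at any of these points.
2. Sample all weighted patches $(\phi,\sigma)$ in parallel.
   - With one batch, use a net of $\phi(\mathcal B)$ of radius $c_2\sigma\max\{m,\sqrt\tau\}$, for a small constant $c_2$.
   - With two or unrestricted batches, obtain gap $c_1\sigma^2/K'$ for $A_\phi+\mathrm{id}$, by Proposition 6 or 4 respectively.
3. Accept if and only if (1) holds at every sample from Step 2.

**Proposition 8.** Algorithm 1 accepts every compliant map, rejects every violating map, and attains the upper bounds of Theorem 1.

*Proof.* Compliant maps pass every test. The sample counts follow from (4), Propositions 4 and 6, and $\sigma\ge m$.

Suppose that a violating map is accepted. By Propositions 1 and 3, (6) holds at every sample $z$ on some patch, with $\bar x=\phi(\xi)$ and $\|\xi\|\le\frac14$.

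With one batch, take the sample nearest to $\bar x$, and let $\ell$ be its distance from $\bar x$. The left side of (6) is at most

$$\min\{2M_1\ell,\ \ell^2/\tau\}+C_1\ell^2 .$$

Since $\ell\le c_2\sigma\max\{m,\sqrt\tau\}$ and $m\le\sigma$, this is at most $c_1\sigma^2$ for small $c_2$, a contradiction.

In the other two cases, apply Proposition 7 with $w=w(\xi,F(x))$. By (10) and the choice of $K'$, some sample $z=\phi(\xi_j)$ satisfies

$$-\lambda\langle\bar x-z,\Delta\rangle+C_1\|\bar x-z\|^2\le c_1\sigma^2 .$$

This also contradicts (6). $\blacksquare$

## IV. Sample Complexity Lower Bounds

We use the usual argument of hiding a local perturbation, as in [6], [7].

**Proposition 9.** For $j=1,\dots,I$, let $f_j$ be compliant and $\tilde f_j$ violating. Suppose that they give identical answers outside $U_j$, and that the sets $U_j$ are disjoint. Then every one-batch certifier needs at least $I/3$ samples. If all $f_j$ coincide, this holds for every certifier.

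*Proof.* In either case, the law of the queried set under $f_j$ does not depend on $j$. With $N$ samples, some $U_j$ is therefore hit with probability at most $N/I$. Runs on $f_j$ and $\tilde f_j$ with the same randomness coincide unless $U_j$ is hit. Their acceptance probabilities differ by at least $1/3$. $\blacksquare$

We need maps whose barrier values are known exactly, because a Taylor error of order $\tau^2$ could exceed $\delta$. Let $\Phi(t,\cdot)$ be the flow of the bounded, locally Lipschitz field

$$Y:=\nabla h/\max\{\|\nabla h\|,g_0\}^2 .$$

Along this flow, $h$ increases at unit rate in $\hat D\cap\{|h|\le3\gamma\}$. Put $\nu:=\nabla h/\|\nabla h\|$ there, and $C_2:=12/g_0$.

Let $\kappa\le\gamma/2$ be a small constant, and assume $C_2m\le\kappa$. Write $\operatorname{sat}$ for projection onto $[-\kappa,\kappa]$. Consider a $(1+2\kappa\tau)$-Lipschitz map $y$ on $\operatorname{conv}D$ with $\|y(x)-x\|\le2\kappa\tau$. Let $\rho(x)$ be either $0$ or $H\kappa\|x-x^*\|$, for some $x^*\in S$. Define

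$$f(x):=\Phi\big(\alpha\operatorname{sat}(-h(y(x)))-\delta-\tau\rho(x),\ y(x)\big). \tag{11}$$

**Proposition 10.** One can fix $\kappa$ so that every map (11) belongs to $\mathcal F$ and satisfies $\|f(x)-x\|\le M\tau$. Moreover:

(a) If $|h(y(x))-h(x)|\le\tau\rho(x)$ on $S$, then $f$ is compliant.

(b) If $y(x^*)=x^*+C_2\delta\,\nu(x^*)$, $\rho(x^*)=0$ and

$$-\kappa\le h(x^*)\le0,\qquad(\bar\alpha-\alpha)|h(x^*)|\le\delta, \tag{12}$$

then $f$ is violating.

*Proof.* Implicit constants in this proof are independent of $\kappa$. The time argument in (11) has size $O(\kappa\tau)$ and Lipschitz constant $O(\tau)$. In particular, $\|f(x)-x\|=O(\kappa\tau)$.

For such times, the remainder

$$\Phi(t,y)-y-tY(y)=\int_0^t\big(Y(\Phi(s,y))-Y(y)\big)\,ds$$

is $O(\kappa\tau)$-Lipschitz in $(t,y)$. Up to an $O(\kappa\tau)$-Lipschitz term, $f$ is therefore the composition of $y(\cdot)$ with

$$y\mapsto y+\alpha\operatorname{sat}(-h(y))Y(y).$$

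Almost everywhere in $\hat D$, the latter map has Jacobian $\mathrm{Id}-\alpha\mathbf 1_{\{|h|<\kappa\}}\nu\nu^\top+O(\kappa\tau)$. Thus $f$ is $(1+O(\kappa\tau))$-Lipschitz, and a small $\kappa$ gives the first claim.

Put $\pi(s):=s+\alpha\operatorname{sat}(-s)$. Its slopes lie in $[\frac12,1]$. Also $\pi(s)\le(1-\alpha)s$ for $s\le0$, with equality on $[-\kappa,0]$. Whenever $-\gamma\le h(x)\le0$,

$$h(f(x))=\pi(h(y(x)))-\delta-\tau\rho(x). \tag{13}$$

In case (a), this gives (1) at such points. If $h(x)<-\gamma$, then $r(x)=O(\kappa\tau)$, which is at most $\alpha\gamma-\delta$ for small $\kappa$. So (1) holds there too.

In case (b), $h(y(x^*))\ge h(x^*)+6\delta$. By (12) and (13),

$$h(f(x^*))\ge(1-\alpha)h(x^*)+2\delta>(1-\bar\alpha)h(x^*).\qquad\blacksquare$$

**Proposition 11.** The lower bounds of Theorem 1 hold.

*Proof.* Fix $x^*$ satisfying (12), and write $\nu=\nu(x^*)$.

*Arbitrary certifiers.* Take $\rho=0$ and

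$$y(x)=x+\chi\tau\,(C_2m-\kappa\|x-x^*\|)_+\,\nu,\qquad\chi\in\{0,1\}.$$

By Proposition 10, $\chi=0$ gives a compliant map $f_0$, which does not depend on $x^*$. The choice $\chi=1$ gives a violating map. The two differ only within distance $O(m)$ of $x^*$.

*One batch.* We add a saturated high-gain feedback towards the normal line through $x^*$. Its contraction allows a much thinner perturbation. Write $x=x^*+s\nu+\xi$ with $\xi\perp\nu$, and set

$$R:=\max\Big\{\tau,\frac{2C_2^2m^2}{\kappa^2}\Big\},\qquad \psi(x):=\Big(C_2m-\kappa|s|-\frac{\kappa\|\xi\|}{\sqrt{2R}}\Big)_+,$$

$$y(x):=x-\frac{\kappa\tau\,\xi}{\max\{\|\xi\|,R\}}+\chi\tau\psi(x)\nu,\qquad\rho(x):=H\kappa\|x-x^*\| .$$

Clearly $\|y(x)-x\|\le2\kappa\tau$. On the support of $\psi$,

$$|s|\le C_2m/\kappa,\qquad\|\xi\|\le C_2m\sqrt{2R}/\kappa\le R .$$

Off this support, and everywhere when $\chi=0$, the Jacobian of $y$ has norm at most $1$ wherever it exists. On the support, put $\omega=\kappa\tau/R\le1$. The Jacobian sends $(\dot s,\dot\xi)$ to a vector of squared norm at most

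$$\Big((1+\kappa\tau)|\dot s|+\frac{\kappa\tau}{\sqrt{2R}}\|\dot\xi\|\Big)^2+(1-\omega)^2\|\dot\xi\|^2\le(1+\kappa\tau)^3\dot s^2+\big(\omega+(1-\omega)^2\big)\|\dot\xi\|^2 .$$

Here we used $(u+v)^2\le(1+\kappa\tau)u^2+2v^2/(\kappa\tau)$. Since $\omega+(1-\omega)^2\le1$, the map $y$ is $(1+2\kappa\tau)$-Lipschitz.

For $\chi=0$, the segment from $x$ to $y(x)$ has length at most $\kappa\tau$ and is orthogonal to $\nabla h(x^*)$. It stays within distance $\|x-x^*\|$ of $x^*$. Hence $|h(y(x))-h(x)|\le\tau\rho(x)$, and the map (11) is compliant. For $\chi=1$, it is violating by Proposition 10(b).

*Packing.* In both constructions, the two maps agree outside a cylinder

$$U(x^*)=\{x^*+s\nu+\xi:\ \xi\perp\nu,\ |s|\le Cm,\ \|\xi\|\le C\ell\},$$

where $\ell=m$ in the first and $\ell=m\max\{m,\sqrt\tau\}$ in the second.

Take centers on the levels $h=-jC_3m$, for integers $0\le j\le\kappa/(C_3(m+\beta))$ and a large constant $C_3\ge1$. There are $\gtrsim1/(m+\beta)$ such levels. They satisfy (12): if $\beta<1$, then $\bar\alpha-\alpha=\beta\tau$, and if $\beta=1$, then only $j=0$ occurs. Since $h$ varies by $O(m)$ on a cylinder, cylinders on different levels are disjoint for large $C_3$.

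Suppose that two cylinders with centers $x^*,x'$ on the same level meet. Then $d:=\|x^*-x'\|=O(m)$. Since $\nu(x')-\nu(x^*)=O(d)$, the component of $x^*-x'$ orthogonal to $\nu(x^*)$ is $O(md+\ell)$. Since $h(x^*)=h(x')$, its normal component is $O(d^2)=O(md)$. For small $m$, it follows that $d=O(\ell)$.

Each level is a uniformly bi-Lipschitz image of $\{h=0\}$ under $\Phi$. It therefore carries $\gtrsim\ell^{-k}$ centers with disjoint cylinders. Proposition 9 with $I\gtrsim\ell^{-k}/(m+\beta)$ gives the bounds on $N_\infty$ and $N_1$. Finally, $N_2\ge N_\infty$. $\blacksquare$

All maps used here obey the speed bound, so Theorem 1 is proved.

## V. Example: Ellipsoidal Barriers

The tests of [1] read only the scalar $h(f(x))$. The following example shows that, with this restriction, their sample count cannot be improved beyond a constant.

**Proposition 12.** Let $h(x)=x^\top Px-1$, where $P\succ0$ is not a multiple of the identity. For small $\tau,m$ and all $\bar\alpha\in[\alpha,1]$, every certifier that observes only $h(f(x))$ needs $\gtrsim N_{\rm net}$ samples, even if it is adaptive and randomized.

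*Proof.* Rescale the state so that the largest eigenvalue of $P$ is $1$, with unit eigenvector $e_1$. Then $\|x\|_P:=\sqrt{x^\top Px}$ is $1$-Lipschitz. Let $f_0$ be the compliant map from Proposition 11. The function $\varphi:=\|f_0\|_P$ is $L_f$-Lipschitz on $\operatorname{conv}D$.

At an endpoint of a longest axis of $S$, the gradient of $\|\cdot\|_P$ has norm less than $1$. For small $\tau$, the function $\varphi$ is therefore $(1-c)$-Lipschitz on a fixed ball around that endpoint, for some constant $c>0$.

Take $x^*$ in the concentric ball of half the radius, with $-\kappa\delta/(\delta+\bar\alpha-\alpha)\le h(x^*)\le0$. Define

$$\tilde f(x):=\big(\varphi(x)+(3\delta-c\|x-x^*\|)_+\big)e_1 .$$

This map belongs to $\mathcal F$. Outside the ball of radius $3\delta/c$ around $x^*$, we have $h(\tilde f(x))=h(f_0(x))$. By (13), $\varphi(x^*)\ge\frac12$ and

$$h(\tilde f(x^*))\ge h(f_0(x^*))+3\delta=(1-\alpha)h(x^*)+2\delta>(1-\bar\alpha)h(x^*).$$

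So $\tilde f$ is violating. The allowed centers fill a set of volume $\asymp\delta/(\delta+\bar\alpha-\alpha)$. Hence $\gtrsim N_{\rm net}$ of these balls are disjoint, and Proposition 9 applies. $\blacksquare$

The maps $\tilde f$ break the speed bound, but barrier values do not reveal this. For the same barrier and the same prior knowledge, observing successor states lowers the cost of certifying invariance from order $(\tau m)^{-(n-1)}$ to order $m^{-(n-1)}$.

## VI. Conclusions

For smooth barriers and closed loops of bounded speed with Lipschitz bound $1+\mu\tau$, we have determined the one-batch and adaptive sample complexities up to constants, at small time steps and margins. Level-dependent nets can be improved by a factor of order $\tau^{-(n-1)}$ for invariance and $\tau^{-n}$ for the original decay rate, and no further. Placing all samples in advance can square the cost of certifying invariance. A second batch removes this loss up to a logarithm.

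Our bounds count exact evaluations and ignore computation. The constants depend on the dimension and were not optimized, so we make no numerical claim for the example in [1]. Whether the logarithm is necessary with two batches remains open, as do the rates for noisy samples and nonsmooth barriers.

## References

[1] S. K. Mulagaleti and A. Del Prete. Sample efficient certification of discrete-time control barrier functions. arXiv:2509.03899, 2025.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada. Control barrier functions: theory and applications. *European Control Conference*, 2019.

[3] A. Agrawal and K. Sreenath. Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation. *Robotics: Science and Systems*, 2017.

[4] A. Nejati, A. Lavaei, P. Jagtap, S. Soudjani and M. Zamani. Formal verification of unknown discrete- and continuous-time systems: a data-driven approach. *IEEE Trans. Automatic Control* 68, 2023.

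[5] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati and A. Lavaei. Data-driven formal methods for complex dynamical systems: a survey. arXiv:2607.27908, 2026.

[6] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

[7] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

[8] J. Liu, I. Tabbara, H. Sibai and E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473, 2026.

[9] A. Alavi, M. Zamani and S. Jafarpour. Scalable neural safety certification via monotonicity. arXiv:2611.11119, 2026.

[10] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[11] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.

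[12] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[13] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[14] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[15] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[16] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[17] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[18] D. Haussler and E. Welzl. ε-Nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

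[19] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience, 1948.
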